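# Scaling Law for Stochastic Gradient Descent in Quadratically Parameterized Regression with Correlated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratically parameterized linear regression is one of the few models in which feature learning provably improves the exponent of a scaling law. The known result assumes independent covariates, and its extension to correlated data was left open. We prove that extension and find that the law changes. Besides the decay exponents $\alpha$ of the data and $\beta$ of the signal, the law involves a third exponent $s\in[0,(\alpha-1)/2]$, read off from the inverse covariance. With $M$ coordinates and $T$ samples, the last iterate of SGD has excess risk $\widetilde{\mathcal O}(M^{-(\beta-1)}+T^{-(\beta-1)/\gamma})$, where $\gamma=\max\{\beta+s,(\alpha+\beta)/2\}$. Independent data have $s=0$. For every $s>0$ we prove a matching lower bound on Gaussian data whose correlation matrix is arbitrarily close to the identity. It holds from small initialization, for all batch sizes and all step-size schedules below an inverse-polylogarithmic cap. Arbitrarily weak correlations can therefore erase, and even reverse, the advantage of feature learning, while strong short-range correlations leave it intact.

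## 1 Introduction

Neural scaling laws state that test error falls as a power of model size and sample size (Kaplan et al., 2020). For linear models trained by stochastic gradient descent (SGD), the powers are determined by the covariance spectrum and the regularity of the target. Linear SGD commutes with rotations, so in that theory a diagonal covariance costs no generality.

Ding, Zhang, Zhao and Fang (2025) went beyond linear models by studying the predictor $\langle x,v^{\odot2}\rangle$. Suppose the $i$-th covariate has variance $\lambda_i\asymp i^{-\alpha}$ and carries signal energy of order $i^{-\beta}$. They obtained the rate
$$T^{-(\beta-1)/\max\{\beta,(\alpha+\beta)/2\}}.$$
It is minimax optimal for $\alpha\le\beta$. For $\alpha>\beta$ it beats the rate $T^{-(\beta-1)/\alpha}$ of linear SGD.

This model singles out a basis, and their theorem requires the covariates to be independent in that basis. The learner is in effect handed the exact eigenvectors of the data. Ding et al. suggested that low correlation, together with some regularity, might replace independence, and left this open. The question decides whether the improvement is a robust property of feature learning.

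We answer it for designs whose correlation matrix has a bounded condition number. Let $H$ be the covariance of the $M$ observed covariates, and define the *leakage* into coordinate $i$ as
$$\ell_i=\sum_{j\le M}|(H^{-1})_{ij}|\,\lambda_j .$$
If $\ell_i=\mathcal O(i^s)$, then up to logarithms the excess risk of SGD is at most
$$\underbrace{M^{-(\beta-1)}}_{\text{approximation}}+\underbrace{D^{1+s}/T}_{\text{variance and leakage}}+\underbrace{D^{-(\beta-1)}}_{\text{bias}},\qquad D=\min\{M,T^{1/\max\{\beta+s,(\alpha+\beta)/2\}}\}.$$
With no condition on $\ell_i$, the bound holds for $s=(\alpha-1)/2$.

The leakage depends on which scales are coupled, and much less on how strongly. An autoregressive design with neighbor correlation $0.99$ has $s=0$. A correlation matrix within Frobenius distance $0.01$ of the identity can attain the worst exponent.

The contributions are the following.

- We prove the three-exponent upper bound for the last iterate, with sub-Gaussian correlated data and targets of either sign (Theorem 4.1).
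- We prove that it is sharp for every $s>0$. Neither rescheduling the step size within the stated range nor mini-batching improves it (Theorem 4.2).
- We identify the cause. The exponentiated update has the same gradient flow as SGD, yet it keeps the independent-data rate on all these designs (Corollary 4.4).

## 2 Related Works

**Linear Regression.** Rates for SGD under capacity and source conditions were proved by Dieuleveut and Bach (2016), Wu et al. (2022) and Zhang et al. (2024). Lin et al. (2024) derived a scaling law in both model and sample size. Our upper bound uses the tail geometric schedule of Wu et al., as Ding et al. do.

**Feature Learning.** The implicit bias of the quadratic parameterization was studied by Vaškevičius et al. (2019) and Woodworth et al. (2020). The closest work to ours is Ding et al. (2025), whose coordinatewise martingale analysis relies on independence. García Malaxechebarría et al. (2026) derive a high-dimensional limit of SGD for this model. They also assume a diagonal covariance, and explain why their equations do not close without it.

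**SGD Noise and Mirror Descent.** Gradient flow in this model is a mirror flow, which links SGD to exponentiated gradient (Kivinen and Warmuth, 1997; Amid and Warmuth, 2020). SGD differs from it by a second-order term that shrinks the weights. This term is well known (HaoChen et al., 2021; Pesme et al., 2021; Even et al., 2023; Sanyal et al., 2026), and under label noise it acts as a weighted Lasso penalty (Pillaud-Vivien et al., 2022). To our knowledge, its effect on the scaling exponent under correlation had not been determined.

Our proofs borrow three ideas.

- Comparing two mirror trajectories in the $H^{-1}$ norm is due to Flammarion and Bach (2017), who treat averaged iterates in finite dimension.
- Moving comparators for last iterates come from Zamani and Glineur (2023) and Liu and Zhou (2024).
- Moreau envelopes serve as Lyapunov functions in Davis and Drusvyatskiy (2019).

## 3 Set up

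### 3.1 Notation

The letters $C,c$ denote positive constants that may change from line to line. They depend on the constants in the hypotheses, but never on $M$ or $T$. The same holds for the constants in $\asymp$ and for the threshold in "$T$ large". The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(MT)$. Scalar functions act on vectors entrywise. We write
$$\bar\eta=(\log T)^{-4}.$$

### 3.2 Quadratically Parameterized Model

The covariates $x=(x_i)_{i\ge1}$ are centered, with $\lambda_i=\mathbb Ex_i^2$. The response is $y=f^*(x)+\xi$, where $f^*(x)=\sum_{i\geq 1}w_i^*x_i$. The learner sees $x_{1:M}$ and predicts
$$f(x)=\langle x_{1:M},\,v_+^{\odot2}-v_-^{\odot2}\rangle .$$
We treat two versions together.

- In the *positive model* of Ding et al., $v_-=0$ and all $w_i^*>0$.
- In the *signed model*, both vectors are trained and the signs of $w^*$ are arbitrary.

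The excess risk is $\mathcal E=\mathbb E_x(f(x)-f^*(x))^2$. It includes the approximation error.

### 3.3 Data Distribution Assumptions

**Assumption 3.1 (Correlated sub-Gaussian data).** There is $\rho\ge1$ such that, for every finitely supported $a$,
$$\rho^{-1}\sum_i\lambda_ia_i^2\le\mathbb E\langle a,x\rangle^2\le\rho\sum_i\lambda_ia_i^2,\qquad \|\langle a,x\rangle\|_{\psi_2}\le C\|\langle a,x\rangle\|_{L^2}.$$
The noise $\xi$ is centered, sub-Gaussian and independent of $x$.

The constant $\rho$ can be any fixed number, so this is not a near-isometry condition.

**Assumption 3.2 (Power laws).** For some $\alpha,\beta>1$, we have $\lambda_i\asymp i^{-\alpha}$ and $\lambda_i(w_i^*)^2\asymp i^{-\beta}$.

**Assumption 3.3 (Leakage exponent).** The number $s$ lies in $[0,(\alpha-1)/2]$. If $s<(\alpha-1)/2$, then $\ell_i\le Ci^s$ for all $i\le M$. If $s=(\alpha-1)/2$, nothing is assumed.

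**Remark 3.4.** Independent covariates have $\ell_i=1$. If $\mathrm{corr}(x_i,x_j)=\varrho^{|i-j|}$ with $|\varrho|<1$, the inverse correlation matrix is tridiagonal with bounded entries, so again $s=0$. In general, regress each $x_j$ on the other observed covariates. Up to a factor $\rho$, the leakage $\ell_i$ is one plus the sum of the absolute coefficients that $x_i$ receives in these regressions.

### 3.4 Algorithm

Every trained entry of $v_\pm$ starts at $\sqrt{w_0}$, where
$$0<w_0\le\tfrac12\min_{i\le M}|w_i^*|.\tag{1}$$
At step $t$, draw $n_t$ fresh samples. Let $G^t$ be the batch average of $r\,x_{1:M}$, where $r=f(x)-y$. Update
$$v_\pm^{t+1}=v_\pm^t\odot\big(1\mp\tfrac{\eta_t}2G^t\big).\tag{2}$$
This is SGD on $r^2/2$ with step size $\eta_t/4$. The output is the last iterate.

For the upper bound we take $n_t=1$ and the *tail geometric schedule*. Put $L=\lceil\log_2T\rceil$ and $K=\lfloor T/(L+1)\rfloor$. The first $T-LK$ steps have size $\eta$. They are followed by $L$ blocks of $K$ steps, with size $\eta2^{-l}$ in block $l=1,\dots,L$.

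## 4 Convergence Analysis

Throughout, let
$$\gamma=\max\Big\{\beta+s,\ \frac{\alpha+\beta}2\Big\}.$$

**Theorem 4.1 (Upper bound).** Suppose Assumptions 3.1–3.3 hold. Let $w_0$ satisfy (1) and $w_0\ge(MT)^{-c_0}$ for a fixed $c_0$. In the signed model, suppose also that $w_0\le1/T$. Run (2) with the tail geometric schedule and
$$D=\min\{M,\lfloor T^{1/\gamma}\rfloor\},\qquad\eta=\bar\eta\,D^{(\alpha+\beta)/2}/T .$$
Then for all $M$ and all large $T$, with probability at least $0.95$,
$$\mathcal E\le C\log^{12}(MT)\Big(M^{-(\beta-1)}+T^{-(\beta-1)/\gamma}\Big).$$

At $s=0$ this is the rate of Ding et al., who also give a lower bound for independent data. The next theorem covers every other value of $s$.

**Theorem 4.2 (Lower bound).** Fix $\alpha,\beta>1$, $s\in(0,(\alpha-1)/2]$ and $\varepsilon\in(0,1/2)$. Let $\lambda_i=i^{-\alpha}$, $w_i^*=i^{(\alpha-\beta)/2}$ and $\xi\sim\mathcal N(0,1)$. There is a Gaussian design, not depending on $M$ or $T$, with the following properties.

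1. It satisfies Assumptions 3.1–3.3, and its infinite correlation matrix $\Gamma$ obeys $\|\Gamma-I\|_F\le\varepsilon$.
2. Take either model, any $M$, any large $T$ and any $w_0$ satisfying (1). Take any deterministic step sizes $\eta_t\in[0,\bar\eta]$ and batch sizes with $\sum_tn_t\le T$. Then, with probability at least $1-2/T$,
$$\mathcal E\ge c\Big(M^{-(\beta-1)}+(T\log T)^{-(\beta-1)/\gamma}\Big).$$

Setting $s=(\alpha-1)/2$ in both theorems gives the law that holds with no structural assumption on the correlations.

**Corollary 4.3.** Fix any $\rho>1$. Over designs satisfying Assumptions 3.1 and 3.2, with standard Gaussian noise, the worst-case excess risk of SGD tuned within the range of Theorem 4.2 is
$$\widetilde\Theta\Big(M^{-(\beta-1)}+T^{-\frac{2\beta-2}{\alpha+2\beta-1}}\Big).$$

For all $\alpha,\beta>1$, the exponent of $T$ is strictly worse than for independent data. It does not improve as $\rho\downarrow1$.

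**Corollary 4.4 (Exponentiated update).** Replace (2) by $v_\pm^{t+1}=v_\pm^t\odot\exp(\mp\eta_tG^t/2)$. Then Theorem 4.1 holds with $s=0$ and without Assumption 3.3.

The two updates agree to first order in $\eta_t$. So gradient flow does not determine the scaling exponent of this model.

**Given a budget $B=MT$.** The bound is optimized by $M\asymp B^{1/(1+\gamma)}$ and $T\asymp B^{\gamma/(1+\gamma)}$, with risk $\widetilde{\mathcal O}(B^{-(\beta-1)/(1+\gamma)})$. Leakage moves the best allocation toward smaller models and more data.

**Remark 4.5 (Comparison with the linear model).** Let $\alpha>\beta$ and let $M$ be large. By Assumption 3.1 and the min–max principle, the covariance eigenvalues are of order $j^{-\alpha}$. Also, $\inf_a\{\mathbb E(\langle a,x\rangle-f^*)^2+\|a\|_2^2/\tau\}$ is within a factor $\rho$ of its value for independent data, which is of order $\tau^{-(\beta-1)/\alpha}$. The capacity and source conditions are thus unchanged, and linear SGD keeps its rate $T^{-(\beta-1)/\alpha}$ (Wu et al., 2022; Zhang et al., 2024). The quadratic model compares as follows.

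| Leakage exponent | $\gamma$ | Worst-case behavior |
|---|---|---|
| $s\le(\alpha-\beta)/2$ | $(\alpha+\beta)/2$ | keeps its full advantage |
| $(\alpha-\beta)/2<s<\alpha-\beta$ | $\beta+s$ | keeps part of its advantage |
| $s>\alpha-\beta$ | $\beta+s$ | polynomially slower than linear SGD |

An advantage survives on all designs exactly when $\alpha>2\beta-1$. For example, let $(\alpha,\beta)=(3,5/2)$. Arbitrarily weak correlation changes the rate from $T^{-6/11}$ to $T^{-3/7}$, while linear SGD stays at $T^{-1/2}$. When $\alpha\le\beta$, every $s>0$ can destroy minimax optimality.

## 5 Proof Sketch

This section is informal. Complete proofs are in the appendices.

### 5.1 The Mechanism

Consider the positive model, with $w=v_+^{\odot2}$, $\lambda=(\lambda_i)_{i\le M}$ and residual variance $\sigma^2$. Expanding the logarithm of (2) gives the mean increment
$$\mathbb E\,\Delta\log w\approx-\eta H(w-w^*)-\tfrac14\eta^2\sigma^2\lambda=-\eta H\big(w-w^*+\tfrac14\eta\sigma^2H^{-1}\lambda\big).$$
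So SGD follows a displaced target, and coordinate $i$ is displaced by up to about $\eta\ell_i$.

If the displacement points toward zero, this coordinate grows only while $\eta$ is below about $w_i^*/\ell_i$. Growing by a constant factor requires $\eta T\lambda_iw_i^*$ to be at least of order one. The two conditions are compatible only if $\ell_i$ is at most of order $T\lambda_i(w_i^*)^2$, that is, if $i^{\beta+s}$ is at most of order $T$. Appendix B makes this rigorous with an exponential supermartingale.

### 5.2 The Upper Bound

Under correlation, the drift of a coordinate need not point toward its own target. We therefore do not confine coordinates to intervals. We couple SGD to a *shadow* sequence that takes implicit mirror steps and is pulled toward SGD.

The noise is split in two. The part in the span of the first $D$ covariates is charged to the $H^{-1}$ distance between the two sequences. The rest is charged to a relative entropy between the shadow and its running average.

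The main step is the treatment of the displacement on the first $D$ coordinates.

- Where the shadow is at least half the target, the curvature of the mirror map absorbs the displacement at a cost of $\ell_i/T$.
- Where it is smaller, the displacement is a small fraction of an error that the shadow already makes. Gronwall's inequality absorbs it.

## 6 Conclusions

With correlated data, the scaling law of the quadratic model depends on a quantity that the spectrum and the source condition do not determine. Our bounds match for each class of designs with a given leakage exponent. They do not assert that every design in the class is slow. Large initializations, step sizes above $\bar\eta$, and correlation matrices with unbounded condition number are not covered.

## Appendix A. Proofs of Main Results

We assume that $T$ is large. In the signed model, replacing $x_i$ by $-x_i$ and exchanging $v_{+,i}$ with $v_{-,i}$ preserves the algorithm and the assumptions. So we may assume $w_i^*>0$ for all $i$.

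Let $\phi_i$ be the function $x\mapsto x_i$. Let $\mathbb H$ be the closed span of these functions in $L^2$, with norm $\|\cdot\|$. Assumption 3.1 extends to $\mathbb H$ by taking limits. Define $\Phi a=\sum_{i\le M}a_i\phi_i$. Then
$$H=\Phi^*\Phi,\qquad\|\Phi H^{-1}d\|^2=d^\top H^{-1}d\le\rho\sum_id_i^2/\lambda_i.\tag{3}$$

A *state* is a pair $w=(w_+,w_-)$ of nonnegative vectors in $\mathbb R^M$. In the positive model $w_-=0$, and all terms involving it are dropped. Define
$$\bar w=w_+-w_-,\qquad e(w)=\Phi\bar w-f^*,\qquad\mathcal E(w)=\|e(w)\|^2,$$
$$S(w)=\sum_i\lambda_i(w_{+,i}+w_{-,i}),\qquad S_-(w)=\sum_i\lambda_iw_{-,i}.$$
Let $\mathrm{KL}(u\|w)$ be the sum of $u\log(u/w)-u+w$ over all entries. The *tilt* of $w$ by $y\in\mathbb R^M$ is
$$w\star y=(w_+\odot e^{y},\ w_-\odot e^{-y}).$$

Put $m=0$ in the positive model and $m=w_0$ in the signed model. A state is *admissible* if $w_{+,i}w_{-,i}\le m^2$ for all $i$. Tilting and decreasing entries preserve admissibility. Since $2m\le w_i^*$, admissible states satisfy
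$$w_{+,i}+w_{-,i}\le2w_i^*+|\bar w_i-w_i^*|,\qquad w_{-,i}\le m+\max\{-\bar w_i,0\}.\tag{4}$$
We often use $\sum_{i\le M}\lambda_i(\bar w_i-w_i^*)^2\le\rho\,\mathcal E(w)$.

### A.1 High-Probability Guarantee

Define $q(z)=-2\log(1-z/2)-z$ for $|z|\le1$, and $q(z)=0$ otherwise. On $[-1,1]$ we have $2/9\le q''\le2$, and $q(0)=q'(0)=0$. Hence, for all real $z$,
$$0\le q(z)\le\min\{z^2,1\},\qquad q(z)\ge(z^2-z^4)/9.\tag{5}$$

The *control sequence* starts at $w^0_\pm=(v^0_\pm)^{\odot2}$ and follows
$$w_\pm^{t+1}=w_\pm^t\odot\exp\big(\mp z^t-q(\pm z^t)\big),\qquad z^t=\eta_tG^t,\tag{6}$$
where $G^t$ is computed at $w^t$. It is always admissible. It equals the squared SGD iterate as long as $\|z^t\|_\infty\le1$ at all earlier steps. We write $\mathbb E_t$ for expectation given the samples used before step $t$. A quantity determined by those samples is called *predictable*.

Let $E_0=\rho\sum_i\lambda_i(w_i^*)^2$, so that $\mathcal E(w^0)\le E_0$. With $C_1$ from Lemma C.2, set
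$$p_0=E_0+2,\qquad R^2=E_0+C_1(p_0+p_0^2),\qquad\varsigma=\min\{t:\mathcal E(w^t)>R^2\}.$$

For $t<\varsigma$ the residual $r$ is conditionally sub-Gaussian with norm at most $C$. Let $h\in\mathbb H$ be predictable, and let $Z$ be the batch average of $r\,h(x)$. Then $\mathbb E_tZ=\langle e(w^t),h\rangle$. A product of sub-Gaussian variables is sub-exponential (Vershynin, 2018, Section 2.7). So for $k\ge1$ and $|\theta|\,\|h\|\le c$,
$$(\mathbb E_t|Z|^k)^{1/k}\le Ck\|h\|,\qquad\mathbb E_te^{\theta(Z-\mathbb E_tZ)}\le e^{C\theta^2\|h\|^2/n_t}.\tag{7}$$
Apply Minkowski's and Markov's inequalities with moments of order $4\log T$. For predictable weights $b_i\ge0$, this gives
$$\mathbb P_t\Big(\sum_ib_i(G_i^t)^2>C\log^2T\sum_ib_i\lambda_i\Big)\le T^{-4}.\tag{8}$$

**Lemma A.1 (Stability).** Consider $T'\le T$ steps with deterministic batch sizes and deterministic $\eta_t\in[0,\bar\eta]$. With probability at least $1-1/T$, we have $\varsigma>T'$ and $\|z^t\|_\infty\le0.1$ for all $t<T'$. On this event the control sequence coincides with SGD.

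*Proof.* By (8) with $b_i=1$, outside an event of probability $T^{-3}$ we have $\|z^t\|_\infty\le0.1$ for all $t<\min\{\varsigma,T'\}$.

Fix a horizon $1\le k\le T'$. Put
$$\sigma_t=1+\sum_{j=t}^{k-1}\eta_j,\qquad\pi_t=\frac{\eta_t}{\sigma_{t+1}},\qquad Q_t=\min_u\Big\{\tfrac12\mathcal E(u)+\frac{\mathrm{KL}(u\|w^t)}{\sigma_t}\Big\}.$$
Then $\pi_t\le\bar\eta$ and $\sum_t\pi_t\le2\log\sigma_0\le2\log(1+T)$.

Let $\hat u^t$ be the minimizer. By Lemma C.1 it is a tilt of $w^t$, hence admissible. Put $\Delta_t=e(w^t)-e(\hat u^t)$. Comparing with $u=w^t$ gives
$$0\le\frac{\mathrm{KL}(\hat u^t\|w^t)}{\sigma_t}\le\tfrac12\mathcal E(w^t)-\tfrac12\mathcal E(\hat u^t)=\langle e(w^t),\Delta_t\rangle-\tfrac12\|\Delta_t\|^2.\tag{9}$$
For $t<\varsigma$, it follows that $\|\Delta_t\|\le2R$. By Lemma C.2, also $S(w^t)+S(\hat u^t)\le C$.

Let $Z_t$ be the batch average of $r\Delta_t(x)$, and let
$$W_t=\sum_i(w^t_{+,i}+w^t_{-,i}+\hat u^t_{+,i}+\hat u^t_{-,i})(G_i^t)^2 .$$
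When $\|z^t\|_\infty\le1$, (5), (6) and $e^{-z}\le1-z+z^2$ give
$$\mathrm{KL}(\hat u^t\|w^{t+1})-\mathrm{KL}(\hat u^t\|w^t)\le-\eta_tZ_t+\eta_t^2W_t .$$
Use $\hat u^t$ as a candidate in $Q_{t+1}$. Since $1/\sigma_{t+1}=(1+\pi_t)/\sigma_t$, (9) yields
$$Q_{t+1}-Q_t\le\pi_t\big(\mathbb E_tZ_t-Z_t-\tfrac12\|\Delta_t\|^2\big)+\pi_t\eta_tW_t.\tag{10}$$

Sum the two terms on the right separately over $t<\min\{k,\varsigma\}$.

- Take $\theta=c'/\bar\eta$ with $c'$ small. By (7), the exponential of $\theta$ times the first sum has expectation at most one. So this sum exceeds $1/2$ with probability at most $e^{-\theta/2}\le T^{-3}$.
- By (8), outside probability $T^{-3}$ the second sum is at most $C\bar\eta\log^3T\le1/2$.

A union bound over $k$ leaves a total failure probability below $1/T$.

Outside the failure event, suppose $\varsigma=k\le T'$. Then $Q_k\le Q_0+1\le p_0/2$. Since $\sigma_k=1$, Lemma C.2 gives $\mathcal E(w^k)\le R^2$. This contradicts the definition of $\varsigma$. ∎

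### A.2 Construction of the Shadow Sequence

For the rest of Appendix A we use the parameters of Theorem 4.1.

**Lemma A.2.** We have $\eta\le\bar\eta$ and
$$\eta\,i^s\le C\bar\eta\,w_i^*\ \ (i\le D),\qquad\frac{D^{1+s}}T\le D^{1-\beta},\qquad\eta^2D^{1+2s-\alpha}\le\bar\eta^2D^{1-\beta}.\tag{11}$$
Every admissible state $w$ satisfies
$$\eta\sum_{D<i\le M}\lambda_i(w_{+,i}+w_{-,i})+\eta S_-(w)\le C\bar\eta\big(\mathcal E(w)+D^{1-\beta}\big).\tag{12}$$

*Proof.* We have $D^{(\alpha+\beta)/2}\le T$ and $D^{\beta+s}\le T$. These give $\eta\le\bar\eta$ and the last two bounds in (11). The function $i\mapsto\eta\,i^{s-(\alpha-\beta)/2}$ is monotone, and it is at most $\bar\eta$ at $i=1$ and at $i=D$. This gives the first bound.

For $i>D$, use (4) and $\eta|a|\le\bar\eta a^2+\eta^2/\bar\eta$. These coordinates contribute to the left side of (12) at most
$$C\big(\eta D^{1-(\alpha+\beta)/2}+\bar\eta\,\mathcal E(w)+\eta^2D^{1-\alpha}/\bar\eta\big)\le C\bar\eta\big(\mathcal E(w)+D^{1-\beta}\big).$$
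For $i\le D$, (4) and (11) give
$$\eta w_{-,i}\le\eta m+C\bar\eta\,w_i^*\max\{-\bar w_i,0\}\le\bar\eta/T+C\bar\eta(\bar w_i-w_i^*)^2.$$
Multiply by $\lambda_i$ and sum. ∎

**Decomposition of one step.** Fix $t<\min\{\varsigma,T\}$. Write $e=e(w^t)$ and $z=z^t$, and let $x$ be the fresh covariate. Let $\varphi_1,\dots,\varphi_D$ be an orthonormal basis of the span of $\phi_1,\dots,\phi_D$. Let $\phi_i^\perp$ be the component of $\phi_i$ orthogonal to that span. Define
$$\delta=\eta_t^{-1}H^{-1}\mathbb E_tq(z),\qquad\zeta_i=r\phi_i^\perp(x)-\langle e,\phi_i^\perp\rangle,$$
$$\nu=\sum_{j\le D}\big(r\varphi_j(x)-\langle e,\varphi_j\rangle\big)\varphi_j+\eta_t^{-1}\Phi H^{-1}\big(q(z)-\mathbb E_tq(z)\big).$$
Then $\mathbb E_t\nu=0$, $\mathbb E_t\zeta=0$, and
$$z+q(z)=\eta_t\big[\Phi^*(e+\Phi\delta+\nu)+\zeta\big].\tag{13}$$

By (5) and (7), $\mathbb E_tq(z_i)^2\le C\eta_t^4\lambda_i^2$. Together with (3) and the definition of $\ell_i$, this gives
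$$|\delta_i|\le C\eta_t\ell_i,\qquad\sum_i\lambda_i\delta_i^2\le\rho\|\Phi\delta\|^2\le C\eta_t^2,\qquad\mathbb E_t\|\nu\|^2\le CD.\tag{14}$$
We have $\zeta_i=0$ for $i\le D$. For $i>D$, (7) gives
$$\mathbb E_te^{\pm\eta_t\zeta_i}\le1+C\eta_t^2\lambda_i.\tag{15}$$

**The shadow.** Define the remaining time and the relative step by
$$\tau_t=K\eta2^{-L}+\sum_{j=t}^{T-1}\eta_j,\qquad\omega_t=\eta_t/\tau_t .$$
Summing the geometric blocks shows that $\tau_t\ge K\eta_t$. Therefore
$$\omega_t\le\frac1K\le\frac{C\log T}T,\qquad\tau_{t+1}=(1-\omega_t)\tau_t,\qquad\tau_0\ge K\eta,\qquad\tau_T\le1.\tag{16}$$

We construct an offset $A_t\in\mathbb H$ and a state $u^t$. Write $a_t=A_t/\tau_t$, and define the shadow as $\tilde w^t=w^t\star\Phi^*A_t$.

Let $y_i^0=\log(w_i^*/w_0)$ for $i\le D$, and $y_i^0=0$ otherwise. Start from $A_0=\Phi H^{-1}y^0$ and $u^0=\tilde w^0$.

At step $t$, Lemma C.1 provides a predictable state $w'$ such that
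$$w'=\tilde w^t\star\big(-\eta_t\Phi^*(e'+2a_t)\big),\qquad e'=e(w').\tag{17}$$
Set
$$A'=(1-2\omega_t)A_t-\eta_te',\qquad A_{t+1}=A'+\eta_t(e+\Phi\delta+\nu),\qquad u^{t+1}=(1-\omega_t)u^t+\omega_tw'.$$
Then $w'=w^t\star\Phi^*A'$. In particular, both $w'$ and $\tilde w^t$ are admissible. By (6) and (13),
$$\tilde w_+^{t+1}=w_+'\odot e^{-\eta_t\zeta},\qquad\tilde w_-^{t+1}=w_-'\odot e^{\eta_t\zeta-q(z)-q(-z)}.\tag{18}$$

### A.3 One-Step Estimates

In this subsection $t<\min\{\varsigma,T\}$. We abbreviate $\omega=\omega_t$ and $\Xi=\mathcal E(w')+D^{1-\beta}$.

**Lemma A.3 (Distance to the shadow).**
$$\mathbb E_t\|a_{t+1}\|^2\le(1-\omega)\|a_t\|^2+C\omega^2D^{1+s}+C\omega\bar\eta\,\Xi .$$

*Proof.* Let $I=\{1,\dots,D\}$ if $s<(\alpha-1)/2$, and let $I=\emptyset$ otherwise. In both cases, (11) and (14) imply
$$\sum_{i\in I}|\delta_i|\le C\eta_tD^{1+s},\qquad|\delta_i|\le C\bar\eta\,w_i^*\ \ (i\in I),\qquad\sum_{i\notin I}\lambda_i\delta_i^2\le C\eta^2D^{1+2s-\alpha}.\tag{19}$$
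For the last bound, sum $C\eta^2i^{2s-\alpha}$ over $i>D$ in the first case. In the second case $1+2s-\alpha=0$, and (14) applies directly.

Let $J=\{i\in I:w'_{+,i}\ge w_i^*/2\}$. Write $\delta_J$ for $\delta$ with the entries outside $J$ set to zero.

*Coordinates in $J$.* Put $y=\Phi^*A'$. Since $w'=w^t\star y$,
$$\langle A',e'-e\rangle=\sum_i(w'_{+,i}+w^t_{-,i})\,y_i(1-e^{-y_i}),$$
and every summand is nonnegative. For $i\in J$, (19) gives $|\delta_i|\le w'_{+,i}/2$. Also $y_i(1-e^{-y_i})\ge|y_i|/2$ when $|y_i|\ge1$. Considering $|y_i|\le1$ and $|y_i|>1$ separately, we get
$$y_i\delta_i\le w'_{+,i}\,y_i(1-e^{-y_i})+|\delta_i|\qquad(i\in J).$$
Hence $\langle A',e+\Phi\delta_J\rangle\le\langle A',e'\rangle+\|\delta_J\|_1$.

Let $X=A'+\eta_t(e+\Phi\delta_J)$. Since $\|e+\Phi\delta_J\|\le C$,
$$\|X\|^2\le\|A'\|^2+2\eta_t\langle A',e'\rangle+C\eta_t^2D^{1+s}\le(1-2\omega)^2\|A_t\|^2+C\eta_t^2D^{1+s}.$$
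The last step uses $A'+\eta_te'=(1-2\omega)A_t$.

*The other coordinates.* For $i\in I\setminus J$ we have $\bar w_i'<w_i^*/2$, so $|\delta_i|\le C\bar\eta|\bar w'_i-w_i^*|$. By (19) and (11), the function $b=\Phi(\delta-\delta_J)$ therefore satisfies $\|b\|^2\le C\bar\eta^2\,\Xi$.

*Conclusion.* We have $A_{t+1}=X+\eta_tb+\eta_t\nu$, with $X$ and $b$ predictable. By convexity of the squared norm and (14),
$$\mathbb E_t\|A_{t+1}\|^2\le\frac{\|X\|^2}{1-\omega}+\frac{\eta_t^2\|b\|^2}\omega+C\eta_t^2D.$$
Divide by $\tau_{t+1}^2=(1-\omega)^2\tau_t^2$, and use $(1-2\omega)^2\le(1-\omega)^4$. ∎

**Lemma A.4 (Progress of the shadow).** Put $U_t=\frac12\mathcal E(u^t)+\mathrm{KL}(u^t\|\tilde w^t)/\tau_t$ and $\Delta=e'-e(u^t)$. Then
$$\mathbb E_tU_{t+1}\le U_t-\frac\omega4\|\Delta\|^2+2\omega\|a_t\|^2+C\omega\big(\bar\eta\,\Xi+\eta S_-(u^t)\big).$$

*Proof.* Apply $b-a\le b\log(b/a)$ to corresponding entries of $w'$ and $\tilde w^t$. With (17), this gives
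$$\mathrm{KL}(u^t\|w')-\mathrm{KL}(u^t\|\tilde w^t)\le-\eta_t\langle\Delta,\ e(u^t)+\Delta+2a_t\rangle .$$
By convexity, $\mathrm{KL}(u^{t+1}\|w')\le(1-\omega)\mathrm{KL}(u^t\|w')$. Moreover,
$$\tfrac12\mathcal E(u^{t+1})=\tfrac12\mathcal E(u^t)+\omega\langle e(u^t),\Delta\rangle+\tfrac12\omega^2\|\Delta\|^2.$$
Combining these three facts,
$$\begin{aligned}\tfrac12\mathcal E(u^{t+1})+\frac{\mathrm{KL}(u^{t+1}\|w')}{\tau_{t+1}}&\le U_t-\omega\big(1-\tfrac\omega2\big)\|\Delta\|^2-2\omega\langle\Delta,a_t\rangle\\&\le U_t-\frac\omega4\|\Delta\|^2+2\omega\|a_t\|^2.\end{aligned}$$

It remains to replace $w'$ by $\tilde w^{t+1}$. The state $u^{t+1}$ is predictable, $\zeta$ is centered and $q\ge0$. So (15) and (18) give
$$\mathbb E_t\mathrm{KL}(u^{t+1}\|\tilde w^{t+1})-\mathrm{KL}(u^{t+1}\|w')\le C\eta_t^2\Big(\sum_{D<i\le M}\lambda_i(w'_{+,i}+w'_{-,i})+S_-(u^{t+1})\Big).$$
Divide by $\tau_{t+1}$. Use $\eta_t^2/\tau_{t+1}\le2\omega\eta$ and $S_-(u^{t+1})\le S_-(u^t)+S_-(w')$, and apply (12) to $w'$. ∎

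### A.4 Proof of Main Results

*Proof of Theorem 4.1.* Let $\epsilon_T=\bar\eta^{1/2}=(\log T)^{-2}$, and define
$$P_t=U_t+2\|a_t\|^2+\epsilon_T^{-1}\eta S_-(u^t).$$
By (12), the last term grows in one step by at most $C\omega_t\epsilon_T\Xi$. We also have $\eta S_-(u^t)\le\epsilon_TP_t$ and $\Xi\le4P_t+2\|\Delta\|^2+D^{1-\beta}$.

Add Lemma A.4 to twice Lemma A.3. The terms in $\omega_t\|a_t\|^2$ cancel. The coefficient of $\omega_t\|\Delta\|^2$ is at most $-\frac14+C\epsilon_T<0$. Thus, for $t<\min\{\varsigma,T\}$,
$$\mathbb E_tP_{t+1}\le(1+C\epsilon_T\omega_t)P_t+C\epsilon_T\omega_tD^{1-\beta}+C\omega_t^2D^{1+s}.$$
By (16), $\sum_t\omega_t\le C\log T$ and $\sum_t\omega_t^2\le C\log^2T/T$. Iterating for the stopped process and using (11), we obtain
$$\mathbb EP_{\min\{T,\varsigma\}}\le C\big(P_0+D^{1-\beta}\log^2T\big).$$

*The initial value.* The KL term of $P_0$ vanishes. For $i\le D$ we have $|\bar u^0_i-w_i^*|=m^2/w_i^*\le1/T$. For $D<i\le M$ we have $0\le\bar u_i^0\le w_i^*$. Hence $\mathcal E(u^0)\le CD^{1-\beta}$, and (12) bounds the last term of $P_0$ by $CD^{1-\beta}$. By (3) and (16),
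$$\|a_0\|^2\le\frac{CD^{1+\alpha}\log^2(MT)}{(K\eta)^2}\le CD^{1-\beta}\log^{12}(MT).$$
Markov's inequality and Lemma A.1 now give the following with probability at least $0.95$. The control sequence coincides with SGD, $\varsigma>T$, and
$$P_T\le p:=CD^{1-\beta}\log^{12}(MT).$$

*The last iterate.* If $p>1$, then $\mathcal E(w^T)\le R^2\le R^2p$. Suppose $p\le1$. Since $\tau_T\le1$, we have $\mathcal E(u^T)+\mathrm{KL}(u^T\|\tilde w^T)\le2p$ and $\|A_T\|^2\le p$. Lemma C.2 gives $\mathcal E(\tilde w^T)\le Cp$ and $S(\tilde w^T)\le C$.

Now $w^T=\tilde w^T\star y$ with $y=-\Phi^*A_T$, and $|y_i|\le\sqrt{\lambda_ip}$. Therefore
$$\|e(w^T)-e(\tilde w^T)\|\le\sum_i\sqrt{\lambda_i}\,(\tilde w^T_{+,i}+\tilde w^T_{-,i})(e^{|y_i|}-1)\le CS(\tilde w^T)\sqrt p .$$
So $\mathcal E(w^T)\le Cp$. Finally, $D^{1-\beta}\le C(M^{1-\beta}+T^{-(\beta-1)/\gamma})$. ∎

*Proof of Corollary 4.3.* For $s=(\alpha-1)/2$ we have $\gamma=(\alpha+2\beta-1)/2$. Apply Theorem 4.1, and apply Theorem 4.2 with $\varepsilon\le1-1/\rho$. ∎

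*Proof of Corollary 4.4.* The exponentiated update is (6) with $q\equiv0$. Appendix A uses only the first part of (5), which remains true. Now $\delta=0$, so (19) holds with $s=0$. That was the only use of Assumption 3.3. ∎

## Appendix B. Proofs of Lower Bound

We prove Theorem 4.2 in three steps.

**Step I: the design.** Let $g_1,g_2,\dots$ be independent standard Gaussians. Put $x_1=g_1$. For $i\ge2$, put
$$x_i=\sqrt{\lambda_i}\Big(\sqrt{1-c_i^2}\,g_i-c_ig_1\Big),\qquad c_i=\frac{\varepsilon\,i^{s-\alpha/2}}{2\log(ei)}.$$
Since $2s-\alpha\le-1$ and $\sum_{i\ge2}1/(i\log^2(ei))\le1$, we have $\sum_ic_i^2\le\varepsilon^2/4$.

The off-diagonal correlations are $\Gamma_{1i}=-c_i$ and $\Gamma_{ij}=c_ic_j$ for $i,j\ge2$. Hence $\|\Gamma-I\|_F^2\le\varepsilon^2/2+\varepsilon^4/16\le\varepsilon^2$. Assumption 3.1 holds with $\rho=1/(1-\varepsilon)$.

Write $\kappa_i=c_i\sqrt{\lambda_i}$ and $\mu_i=\lambda_i(1-c_i^2)$. Then $x_i+\kappa_ix_1=\sqrt{\mu_i}\,g_i$, so
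$$a^\top H^{-1}a=a_1^2+\sum_{i=2}^M(a_i+\kappa_ia_1)^2/\mu_i.$$
It follows that $\ell_i=(\lambda_i+\kappa_i)/\mu_i\le Ci^s$ for $i\ge2$. Also $\ell_1=1+\sum_{i=2}^M(\kappa_i^2+\kappa_i\lambda_i)/\mu_i\le C$, by Cauchy–Schwarz. This proves part 1.

**Step II: a supermartingale.** Let $T'\le T$ be the number of steps. Let $N=\lceil(C_2T\log T)^{1/\gamma}\rceil$, with $C_2$ chosen below. Since $\gamma>1$, we have $2N\le T$ for large $T$.

We always have $\mathcal E\ge\rho^{-1}\sum_{i>M}i^{-\beta}\ge cM^{1-\beta}$. So it suffices to assume $M\ge2N$ and prove $\mathcal E\ge cN^{1-\beta}$.

Fix $N<i\le2N$. For the control sequence (6), define
$$Y_t=\log w^t_{+,i}+\kappa_i\log w^t_{+,1},\qquad F_t=(Y_{t+1}-Y_t)\,\mathbf 1\{t<\varsigma,\ \bar w_i^t\ge0\}.$$
Since $q\ge0$,
$$Y_{t+1}-Y_t\le-\eta_tZ-\kappa_iq(\eta_tG_1^t),\qquad Z=G_i^t+\kappa_iG_1^t .$$
Here $Z$ is the batch average of $r\sqrt{\mu_i}\,g_i$. The variable $g_i$ enters only the covariate $x_i$, so $\mathbb E_tZ=\mu_i(\bar w_i^t-w_i^*)$.

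Let $\theta=\log^2T$, and work on the event $\{t<\varsigma,\ \bar w^t_i\ge0\}$. By (7),
$$\mathbb E_te^{-2\theta\eta_tZ}\le\exp\big(2\theta\eta_t\lambda_iw_i^*+C\theta^2\eta_t^2\lambda_i/n_t\big).\tag{20}$$

Next put $b=\mathbb E_tG_1^t$, so that $|b|\le R$. The label noise alone gives $\mathbb E_t(G_1^t)^2\ge b^2+1/n_t$. Independence within the batch gives
$$\mathbb E_t(G_1^t)^4\le C(b^4+n_t^{-2})\le C(b^2+1/n_t).$$
By (5), for large $T$ we get $\mathbb E_tq(\eta_tG_1^t)\ge\eta_t^2/(10n_t)$. We also have $0\le2\theta\kappa_iq\le1$, and $e^{-a}\le1-a/2$ on $[0,1]$. Therefore
$$\mathbb E_te^{-2\theta\kappa_iq(\eta_tG_1^t)}\le\exp\big(-\theta\kappa_i\eta_t^2/(10n_t)\big).\tag{21}$$

Because $s>0$, the ratio $\kappa_i/(\theta\lambda_i)\ge cN^s/\log^3T$ tends to infinity. Combining (20) and (21) by Cauchy–Schwarz gives
$$\theta^{-1}\log\mathbb E_te^{\theta F_t}\le\eta_t\lambda_iw_i^*-\frac{\kappa_i\eta_t^2}{40n_t}\le n_t\min\Big\{\lambda_iw_i^*,\ \frac{10(\lambda_iw_i^*)^2}{\kappa_i}\Big\}\le Cn_t\,i^{-\gamma}\log T .$$
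The first entry of the minimum uses $\eta_t\le1\le n_t$. The second is obtained by maximizing over all real $\eta_t$. The final bound also holds when the indicator in $F_t$ vanishes.

Since $\sum_tn_t\le T$, we can choose $C_2$ so that these bounds sum to at most $0.05$. For each fixed $t_0$, Markov's inequality gives
$$\mathbb P\Big(\sum_{t=t_0}^{T'-1}F_t>0.1\Big)\le e^{-0.05\log^2T}.$$
Take a union bound over $i$ and $t_0$. With probability at least $1-2/T$, all these sums are at most $0.1$ and the event of Lemma A.1 holds. We work on this event.

**Step III: the coordinates stay small.** If $\bar w_1^{T'}<1/2$, then $\mathcal E\ge1/(4\rho)$ and we are done. So assume $w^{T'}_{+,1}\ge1/2$. By Lemma C.2, $w^t_{+,1}\le C$ for all $t\le T'$.

We claim that $\bar w_i^{T'}\le0.7\,w_i^*$ for all $N<i\le2N$. This is clear if $\bar w_i^{T'}<0$. Otherwise, let $t_0$ be the first time such that $\bar w_i^t\ge0$ for all $t\in[t_0,T']$.

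- If $t_0=0$, then $w^{t_0}_{+,i}=w_0$.
- If $t_0>0$, then $\bar w_i^{t_0-1}<0$, and admissibility gives $w^{t_0-1}_{+,i}\le w_0$. Since $\|z^{t_0-1}\|_\infty\le0.1$, we get $w^{t_0}_{+,i}\le e^{0.1}w_0$.

From time $t_0$ on, $F_t=Y_{t+1}-Y_t$. Since $\kappa_i\to0$ as $T\to\infty$,
$$\log w^{T'}_{+,i}\le\log w^{t_0}_{+,i}+0.1+\kappa_i\log\frac{w^{t_0}_{+,1}}{w^{T'}_{+,1}}\le\log w_0+0.3 .$$
By (1), $\bar w_i^{T'}\le e^{0.3}w_i^*/2\le0.7\,w_i^*$, as claimed. Consequently
$$\mathcal E\ge\frac{0.09}\rho\sum_{N<i\le2N}i^{-\beta}\ge cN^{1-\beta}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Implicit step).** Let $w$ be a state whose trained entries are positive. Let $h\in\mathbb H$ and $b>0$. The function
$$u\mapsto\tfrac b2\|e(u)+h\|^2+\mathrm{KL}(u\|w)$$
has a unique minimizer over states, and it satisfies $u=w\star(-b\,\Phi^*(e(u)+h))$.

*Proof.* The function is continuous, coercive and strictly convex. Its partial derivative in a trained entry tends to $-\infty$ as that entry tends to zero, so the minimizer is interior. The stated identity is the first-order condition. ∎

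**Lemma C.2.** Let $w$ be admissible. Then $S(w)\le C(1+\sqrt{\mathcal E(w)})$. If some state $u$ satisfies $\mathcal E(u)+\mathrm{KL}(u\|w)\le p$, then $\mathcal E(w)\le C_1(p+p^2)$. Both constants depend only on Assumptions 3.1 and 3.2.

*Proof.* The series $\sum_i\lambda_i$ and $\sum_i\lambda_iw_i^*$ converge. The first claim follows from (4) and Cauchy–Schwarz.

For $a\ge0$ and $b>0$,
$$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b,\qquad|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2.$$
Apply these to the entries of $u$ and $w$. The triangle inequality and Cauchy–Schwarz give
$$\|e(u)-e(w)\|\le2\sqrt{S(w)p}+Cp.$$
With $X=\sqrt{\mathcal E(w)}$, we obtain
$$X\le\sqrt p+C\sqrt{(1+X)p}+Cp\le X/2+C(\sqrt p+p).\qquad∎$$

## References

- Amid, E. and Warmuth, M. K. (2020). Reparameterizing mirror descent as gradient descent. *NeurIPS*.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
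- Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*.
- Ding, S., Zhang, H., Zhao, H. and Fang, C. (2025). Scaling law for stochastic gradient descent in quadratically parameterized linear regression. arXiv:2502.09106.
- Even, M., Pesme, S., Gunasekar, S. and Flammarion, N. (2023). (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982.
- Flammarion, N. and Bach, F. (2017). Stochastic composite least-squares regression with convergence rate O(1/n). arXiv:1702.06429.
- García Malaxechebarría, B., Paquette, C., Fazel, M. and Drusvyatskiy, D. (2026). High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177.
- HaoChen, J. Z., Wei, C., Lee, J. D. and Ma, T. (2021). Shape matters: understanding the implicit bias of the noise covariance. *COLT*.
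- Kaplan, J. et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*.
- Lin, L., Wu, J., Kakade, S. M., Bartlett, P. L. and Lee, J. D. (2024). Scaling laws in linear regression: compute, parameters, and data. *NeurIPS*.
- Liu, Z. and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.
- Pesme, S., Pillaud-Vivien, L. and Flammarion, N. (2021). Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. arXiv:2106.09524.
- Pillaud-Vivien, L., Reygner, J. and Flammarion, N. (2022). Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*.
- Sanyal, A., Jacobs, T. and Burkholz, R. (2026). Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120.
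- Vaškevičius, T., Kanade, V. and Rebeschini, P. (2019). Implicit regularization for optimal sparse recovery. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Woodworth, B. et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- Wu, J., Zou, D., Braverman, V., Gu, Q. and Kakade, S. M. (2022). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. *ICML*.
- Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
- Zhang, H., Liu, Y., Chen, Q. and Fang, C. (2024). The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745.
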